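\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\that}{\hat{\theta}}
\newcommand{\eps}{\varepsilon}

\title{A short convergence proof for private M-estimation\\ via noisy optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a half-page proof of the theorem of Avella-Medina, Bradshaw and Loh that, under local strong convexity, noisy gradient descent returns a Gaussian differentially private estimator whose distance to the non-private M-estimator is of the order of the noise in one step. The proof rests on a classical cancellation in the smoothness inequality, which lets one induction both confine the iterates and give their rate. It yields explicit constants and drops two hypotheses of the theorem. A variant handles arbitrary starting values and removes a logarithmic term from the error. We also derive the two companion theorems on noisy Newton's method from a single lemma.
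\end{abstract}

\section{Introduction}

A standard way to fit a model under differential privacy is to run an optimization algorithm and add noise whenever it consults the data \citep{song2013,bassily2014}. Statistical inference based on the output requires a high-probability bound on its distance to the estimator that would have been computed without noise. Here privacy creates an obstacle. The noise is calibrated to a uniform bound on the gradient, and a function with bounded gradient cannot be strongly convex on all of $\R^p$. The analysis therefore has to show that the noise does not push the iterates out of the region where the loss is curved.

\citet{abl2023}, henceforth ABL, overcame this obstacle for general M-estimators. Their main result (their Theorem~2) says that $K=\Omega(\log n)$ steps of noisy gradient descent give a $\mu$-Gaussian differentially private estimator $\theta^{(K)}$ with
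\[
\|\theta^{(K)}-\that\|_2\le C\,\frac{\sqrt K\,\big(\sqrt p+\sqrt{2\log(K/\xi)}\big)}{\mu n}
\]
with probability at least $1-\xi$, where $\that$ is the non-private estimator. Their proof has three stages. The first confines the iterates to a ball, by a second-order expansion and a case distinction on the size of the gradient. The second shows that the sub-optimality gap decreases up to an error that is linear in the noise level $\eps$, which gives a parameter error of order $\eps^{1/2}$. The third improves the exponent to $3/4,7/8,\dots$ over about $\log_2 n$ rounds.

This paper replaces the three stages by one. Its contents are as follows.
\begin{enumerate}[(a)]
\item The main theorem: In the smoothness inequality for a noisy step, the terms that are linear in the noise cancel. Consequently, as long as the sub-optimality gap $\Delta_k$ is below the level assumed at initialization,
\[
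\Delta_{k+1}\le\kappa\,\Delta_k+(1-\kappa)\,\frac{\eps^2}{4\tau_1},
\]
where $\tau_1$ is the local strong convexity constant and $\kappa\in[0,1)$. The right-hand side is an average of two numbers below that level. So the inequality can be iterated, and it gives the correct rate at once (Theorem~\ref{thm:main}).

\item Arbitrary starting values: Applying the same recursion to an exponential moment of $\Delta_k$ removes the initialization condition and the $\log K$ in the error (Proposition~\ref{prop:global}).

\item Newton's method: ABL prove quadratic convergence twice, under local strong convexity and under self-concordance (their Theorems~3 and~4). A linear change of variables lets one lemma cover both (Theorem~\ref{thm:newton}).
\end{enumerate}
Parts (b) and (c) are supplements. The proof of the main theorem uses neither.

\subsection{Related literature}

The cancellation in (a) is known, and the closest earlier argument is Lemma~2.1 of \citet{friedlander2012}. That lemma gives the same one-step bound for gradient descent with errors, for a globally strongly convex function and a step size equal to the inverse Lipschitz constant of the gradient. Bounding the gap by the squared gradient goes back to \citet{polyak1963}. \citet{sontag2022} and \citet{cui2025} use the gap as a Lyapunov function for perturbed descent under weaker lower bounds on the gradient. Our contribution is the observation that under the hypotheses of ABL the one-step bound preserves the set on which it is valid, and that nothing more is needed for their theorem.

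In the privacy literature, Polyak's inequality and its relatives have been used to bound excess risk. \citet{wang2017} assume it globally, and \citet{menart2023} assume local versions and design algorithms adapted to them. Nearer to our setting, \citet{yu2024} study noisy gradient descent for the Huber mean estimator, and \citet{chang2026} adapt the framework of ABL to Huber regression. The latter analysis also proves confinement first, in its Proposition~C.2, and contraction afterwards.

Another familiar route is to show that the noiseless update contracts distances on a ball, and then add the perturbation by the triangle inequality; see, e.g., \citet{balakrishnan2017}. That route can also be followed here. Since the theorem constrains the initial gap and not the initial distance, it needs the same passage from a sublevel set to a ball as ours. It then needs a contraction lemma that holds under local assumptions. Tracking the gap avoids that lemma, because the smoothness hypothesis itself is the one-step bound, noise included.

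The supplements also use classical ideas. Exponential moments of processes with negative drift are treated by \citet{hajek1982}, and \citet{altschuler2022} use an exponential Lyapunov function for Gaussian-perturbed gradient steps. Our Newton lemma is a form of the textbook analysis with errors in the function and its derivative \citep[Ch.~5]{kelley1995}. On affine invariance in the theory of Newton's method, see \citet{deuflhard1979}. The notion of self-concordance we use, and the resulting comparison of Hessians, come from \citet{bach2010} and \citet{sun2019}.

\subsection{Outline}

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:ngd} states the results for gradient descent and compares their hypotheses with those of ABL. Section~\ref{sec:newton} treats Newton's method, and Section~\ref{sec:discussion} concludes. Proofs are in the appendices, that of the main theorem in Appendix~\ref{app:main}. No result of ABL is used in any proof. We refer to their results by the numbering of the arXiv version.

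\section{Background}
\label{sec:background}

\subsection{Notation}

The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The closed ball with center $\theta$ and radius $r$ is $\Ball_r(\theta)$, and $\Phi$ is the standard normal distribution function. Two data sets in $\mathcal X^n$ are neighbors if they differ in one observation. The data are fixed throughout, so all probabilities refer to the injected noise, and $\xi\in(0,1)$ is a failure probability.

\subsection{Gaussian differential privacy}

\begin{definition}[\citealp{dong2022}]
A randomized algorithm is $\mu$-Gaussian differentially private ($\mu$-GDP) if, for any two neighboring data sets, every level-$\alpha$ test between the two output distributions has type II error at least $\Phi(\Phi^{-1}(1-\alpha)-\mu)$.
\end{definition}

We use three standard facts from \citet{dong2022}.
\begin{enumerate}[(P1)]
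\item Gaussian mechanism: If a vector-valued statistic changes by at most $s$ in Euclidean norm between neighbors, then releasing it with added $N(0,(s/\mu)^2I)$ noise is $\mu$-GDP.
\item Composition: A sequence of $J$ releases, each $\mu_0$-GDP for every fixed value of the preceding ones, is $\mu_0\sqrt J$-GDP.
\item Post-processing: A data-independent function of a $\mu$-GDP output is $\mu$-GDP.
\end{enumerate}

\subsection{M-estimators}

Given $x_1,\dots,x_n\in\mathcal X$ and a loss $\rho(x,\theta)$ that is differentiable in $\theta\in\R^p$, let
\[
\Loss(\theta)=\frac1n\sum_{i=1}^n\rho(x_i,\theta),\qquad
\that\in\operatorname*{argmin}_{\theta\in\R^p}\Loss(\theta),\qquad
\Delta(\theta)=\Loss(\theta)-\Loss(\that).
\]
We assume throughout that $\Loss$ is convex and that $\that$ exists, so $\nabla\Loss(\that)=0$. This is the setting of ABL: convexity is a hypothesis of their Lemma~17, on which their proof rests, and their unprojected Gaussian iterates range over all of $\R^p$. The population parameter $\theta_0$ enters only as the center of a ball.

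\section{Private M-estimators via noisy gradient descent}
\label{sec:ngd}

The noise is calibrated using the following bound.

\begin{condition}
\label{cond:grad}
For all $x\in\mathcal X$ and $\theta\in\R^p$, we have $\|\nabla_\theta\rho(x,\theta)\|_2\le B$.
\end{condition}

Fix a step size $\eta>0$, a number of steps $K\ge1$, and a starting value $\theta^{(0)}$, none depending on the data. With $Z_0,\dots,Z_{K-1}$ independent $N(0,I_p)$ vectors, the algorithm is
\begin{equation}
\label{eq:ngd}
\theta^{(k+1)}=\theta^{(k)}-\eta\nabla\Loss(\theta^{(k)})+\eta\sigma Z_k,
\qquad \sigma=\frac{2B\sqrt K}{\mu n}.
\end{equation}

\subsection{Convergence analysis}

We keep the normalization of ABL for local strong convexity and smoothness.

\begin{condition}
\label{cond:lsc}
There are constants $r,\tau_1,\tau_2>0$ such that
\begin{align}
\Loss(\theta')-\Loss(\theta)-\langle\nabla\Loss(\theta),\theta'-\theta\rangle
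&\ge\tau_1\|\theta'-\theta\|_2^2 &&\text{for all }\theta,\theta'\in\Ball_r(\theta_0),\label{eq:lsc}\\
\Loss(\theta')-\Loss(\theta)-\langle\nabla\Loss(\theta),\theta'-\theta\rangle
&\le\tau_2\|\theta'-\theta\|_2^2 &&\text{for all }\theta,\theta'\in\R^p.\label{eq:smooth}
\end{align}
\end{condition}

These inequalities force $\tau_1\le\tau_2$. The next result, proved in Appendix~\ref{app:main}, is Theorem~2 of ABL with explicit constants.

\begin{theorem}
\label{thm:main}
Let Conditions~\ref{cond:grad} and~\ref{cond:lsc} hold, with $\that\in\Ball_{r/2}(\theta_0)$, $\Delta(\theta^{(0)})\le\tau_1r^2/4$, and $\eta\le1/(2\tau_2)$. Suppose that
\begin{equation}
\label{eq:nK}
n\ge\frac{2B}{\tau_1r}\cdot\frac{\sqrt K\,\big(\sqrt p+\sqrt{2\log(K/\xi)}\big)}{\mu}
\qquad\text{and}\qquad
K\ge\frac{\log(\mu n)}{\eta\tau_1}.
\end{equation}
Then (i) $\theta^{(K)}$ is $\mu$-GDP, and (ii) with probability at least $1-\xi$,
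\[
\|\theta^{(K)}-\that\|_2\le\frac{2B}{\tau_1}\cdot\frac{\sqrt K\,\big(\sqrt p+\sqrt{2\log(K/\xi)}\big)}{\mu n}.
\]
\end{theorem}

\begin{remark}
ABL also assume that $\eta\le1/2$ and that $\Loss$ is twice differentiable almost everywhere on $\Ball_r(\theta_0)$, although they remark that the latter could be removed. Neither is needed here. Their constant $C$ may depend on $B,\tau_1,\tau_2$ and $\eta$, while ours is $2B/\tau_1$. Part (i) uses only Condition~\ref{cond:grad}.
\end{remark}

\begin{remark}
ABL write the requirements on $n$ and $K$ as $n=\Omega(\sqrt{K\log(K/\xi)}/\mu)$ and $K=\Omega(\log n)$, and suppress the dependence on the other parameters (see their Remark~1). The conditions~\eqref{eq:nK} have this form. In particular, the second holds if $K\ge 2\log n/(\eta\tau_1)$ and $\mu\le n$.

The $\sqrt p$ in the first condition is not an additional assumption. With $\eps=\sigma(\sqrt p+\sqrt{2\log(K/\xi)})$, that condition reads $\eps\le\tau_1r$. The sample size imposed at the end of the proof of their Lemma~18 implies $B\eps\le(\tau_1r)^2/16$. This is more restrictive, because $\tau_1r\le B$ always holds (see Appendix~\ref{app:main}).
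\end{remark}

\subsection{Arbitrary starting values}

The following variant, proved in Appendix~\ref{app:global}, has no initialization condition and no $\log K$ term.

\begin{proposition}
\label{prop:global}
Let Conditions~\ref{cond:grad} and~\ref{cond:lsc} hold, with $\that\in\Ball_{r/2}(\theta_0)$ and $\eta\le1/(2\tau_2)$. Let $\theta^{(0)}$ be arbitrary, and define
\[
\eps_*=\frac{2B\sqrt{K\,(2p+\log(1/\xi))}}{\mu n},\qquad
K_0=\left\lceil\frac{8\Delta(\theta^{(0)})}{\eta\tau_1^2r^2}\right\rceil.
\]
If $\eps_*\le\tau_1r/2$ and $K\ge K_0+\log(\mu n)/(\eta\tau_1)$, then $\|\theta^{(K)}-\that\|_2\le\eps_*/\tau_1$ with probability at least $1-\xi$.
\end{proposition}

\begin{remark}
Since $\Delta(\theta^{(0)})\le B\|\theta^{(0)}-\that\|_2$, the number $K_0$ grows at most linearly in the initial distance. The corresponding number in Proposition~1 of ABL grows quadratically.
\end{remark}

\section{Private M-estimators via noisy Newton's method}
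\label{sec:newton}

To release Hessians privately, ABL require the following structure.

\begin{condition}
\label{cond:hess}
There is a vector-valued function $a$ with $\sup_{x,\theta}\|a(x,\theta)\|_2^2\le\bar B$ such that, for every data set and every $\theta$, we have $\nabla^2\Loss(\theta)=\frac1n\sum_{i=1}^na(x_i,\theta)a(x_i,\theta)^\top$.
\end{condition}

Let $W_0,\dots,W_{K-1}$ be symmetric $p\times p$ matrices whose entries on and above the diagonal are standard normal, independent of each other and of the $Z_k$. Their Newton iteration with unit step size is
\begin{equation}
\label{eq:newton}
\theta^{(k+1)}=\theta^{(k)}-\big(\nabla^2\Loss(\theta^{(k)})+E_k\big)^{-1}\big(\nabla\Loss(\theta^{(k)})+N_k\big),
\end{equation}
where $N_k=\frac{2B\sqrt{2K}}{\mu n}Z_k$ and $E_k=\frac{2\bar B\sqrt{2K}}{\mu n}W_k$. We measure the noise by
\[
\delta=c_0\,\frac{2\sqrt{2K}\,\big(\sqrt p+\sqrt{\log(5K/\xi)}\big)}{\mu n},
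\]
where $c_0$ is the absolute constant in Lemma~\ref{lem:matrix}.

\begin{definition}
A convex $C^3$ function $f$ on $\R^p$ is $(\gamma,2)$-self-concordant if $|\nabla^3f(y)[v,u,u]|\le\gamma\|v\|_2\,u^\top\nabla^2f(y)u$ for all $y,u,v\in\R^p$.
\end{definition}

The two cases of the next result correspond to Theorems~3 and~4 of ABL. The proof is in Appendix~\ref{app:newton}.

\begin{theorem}
\label{thm:newton}
Let Conditions~\ref{cond:grad} and~\ref{cond:hess} hold, together with one of the following.
\begin{enumerate}[(a)]
\item Inequality~\eqref{eq:lsc} holds, $\nabla^2\Loss$ is $L$-Lipschitz, $\that\in\Ball_{r/2}(\theta_0)$, and $\|\nabla\Loss(\theta^{(0)})\|_2\le\min\{\tau_1r,\tau_1^2/L\}$. In this case set $\tau=\tau_1$ and $R=\min\{r/2,\tau_1/(2L)\}$.
\item The loss $\Loss$ is $(\gamma,2)$-self-concordant, $H_0=\nabla^2\Loss(\theta^{(0)})$ has smallest eigenvalue $m>0$, and $m^{-1/2}\|H_0^{-1/2}\nabla\Loss(\theta^{(0)})\|_2\le1/(16\gamma)$. In this case set $\tau=3m/8$ and $R=1/(8\gamma)$.
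\end{enumerate}
Suppose that $(B+\bar BR)\delta\le\tau R/2$ and $K\ge\log_2\log_2(\mu n)$. Then (i) the output $\theta^{(K)}$ of~\eqref{eq:newton} is $\mu$-GDP, and (ii) $\|\theta^{(K)}-\that\|_2\le2(B+\bar BR)\delta/\tau$ with probability at least $1-\xi$.
\end{theorem}

\begin{remark}
For $K\ge2$ we have $\delta=O(\sqrt{Kp\log(K/\xi)}/(\mu n))$, so this recovers the sample sizes and rates of ABL. In case (a), the constant multiplying $\delta$ is at most $2B/\tau_1+\bar B/L$. In case (b), it depends on the curvature $m$. The statement of their Theorem~4 lists no such dependence, but the constant in its proof depends on the smallest Hessian eigenvalue over $\Ball_{2/\gamma}(\theta_0)$. Our proof shows that $\|\theta^{(0)}-\that\|_2\le1/(8\gamma)$, so under their further hypothesis $\that\in\Ball_{1/\gamma}(\theta_0)$, that eigenvalue is a lower bound for $m$.
\end{remark}

\section{Discussion}
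\label{sec:discussion}

For noisy gradient descent, local strong convexity is almost as easy to use as the global kind, provided progress is measured by the sub-optimality gap. The proof of Theorem~\ref{thm:main}(ii) uses the distribution of the noise only to bound its norm, so it applies equally to other additive mechanisms and to numerical errors in the gradient. The asymptotic normality and inference results of ABL take the convergence theorems as input and are unaffected by the change of proof. We have not revisited those results or their analysis of the damped Newton phase.

\appendix

\section{Concentration inequalities}

We quote two textbook bounds. The second is used only for Newton's method.

\begin{lemma}
\label{lem:vector}
If $Z\sim N(0,I_p)$ and $t>0$, then $\Prob(\|Z\|_2>\sqrt p+\sqrt{2t})\le e^{-t}$.
\end{lemma}

This is Gaussian concentration \citep[Theorem~5.6]{boucheron2013} for the $1$-Lipschitz function $\|\cdot\|_2$, together with $\E\|Z\|_2\le\sqrt p$.

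\begin{lemma}[{\citealp[Corollary~4.4.8]{vershynin2018}}]
\label{lem:matrix}
There is an absolute constant $c_0\ge\sqrt2$ with the following property. If $W$ is a symmetric $p\times p$ matrix with independent standard normal entries on and above the diagonal, and $t>0$, then $\Prob(\|W\|_2>c_0(\sqrt p+\sqrt t))\le4e^{-t}$.
\end{lemma}

\section{Proofs for noisy gradient descent}

In this appendix we write
\[
\Delta_k=\Delta(\theta^{(k)}),\qquad g_k=\nabla\Loss(\theta^{(k)}),\qquad D=\frac{\tau_1r^2}{4},\qquad \kappa=1-2\eta\tau_1\in[0,1).
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

(i) Changing one observation moves $\nabla\Loss(\theta)$ by at most $2B/n$. By (P1), each release $g_k-\sigma Z_k$ is $(\mu/\sqrt K)$-GDP given the preceding ones. By (P2) and (P3), $\theta^{(K)}$ is $\mu$-GDP.

\medskip\noindent
(ii) If $d=\|\theta-\that\|_2\le r/2$, then $\theta,\that\in\Ball_r(\theta_0)$. Applying~\eqref{eq:lsc} to this pair in both orders gives
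\begin{equation}
\label{eq:sandwich}
\tau_1d^2\;\le\;\Delta(\theta)\;\le\;\|\nabla\Loss(\theta)\|_2\,d-\tau_1d^2\;\le\;\frac{\|\nabla\Loss(\theta)\|_2^2}{4\tau_1}.
\end{equation}
At $d=r/2$, this shows that $\Delta(\theta)\ge D$ and that $\tau_1r\le B$. Since $\Delta$ is convex and vanishes at $\that$, it follows that $\Delta(\theta)>D$ when $d>r/2$. Thus~\eqref{eq:sandwich} holds whenever $\Delta(\theta)\le D$.

The $k$th step of~\eqref{eq:ngd} is $\eta(\sigma Z_k-g_k)$, so~\eqref{eq:smooth} and $\eta\tau_2\le1/2$ give
\begin{equation}
\label{eq:descent}
\Delta_{k+1}-\Delta_k\le\eta\langle g_k,\sigma Z_k-g_k\rangle+\frac\eta2\|\sigma Z_k-g_k\|_2^2
=\frac\eta2\Big(\|\sigma Z_k\|_2^2-\|g_k\|_2^2\Big).
\end{equation}

Let $\eps=\sigma(\sqrt p+\sqrt{2\log(K/\xi)})$ and $h=\eps^2/(4\tau_1)$. The condition on $n$ says exactly that $h\le D$. By Lemma~\ref{lem:vector} and a union bound, with probability at least $1-\xi$ we have $\|\sigma Z_k\|_2\le\eps$ for all $k<K$. On this event, \eqref{eq:sandwich} and~\eqref{eq:descent} show that
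\[
\Delta_k\le D\quad\Longrightarrow\quad\Delta_{k+1}\le\kappa\Delta_k+(1-\kappa)h\le D.
\]
As $\Delta_0\le D$, this applies at every step, and therefore
\[
\tau_1\|\theta^{(K)}-\that\|_2^2\le\Delta_K\le\kappa^KD+h.
\]
Finally, $\kappa^K\le e^{-2\eta\tau_1K}\le(\mu n)^{-2}$ and $\tau_1r\le B\le\mu n\eps$, so $\kappa^KD\le h$. Hence $\|\theta^{(K)}-\that\|_2\le\sqrt{2h/\tau_1}\le\eps/\tau_1$, which is the claimed bound. \qed

\subsection{Proof of Proposition~\ref{prop:global}}
\label{app:global}

We use the first two paragraphs of the proof of Theorem~\ref{thm:main}(ii), which involve neither the starting value nor~\eqref{eq:nK}.

For a unit vector $v$, the function $t\mapsto\langle\nabla\Loss(\that+tv),v\rangle$ is nondecreasing by convexity. Adding~\eqref{eq:lsc} in both orders shows that it is at least $\tau_1r$ at $t=r/2$. So $\|\nabla\Loss\|_2^2\ge4\tau_1D$ outside $\Ball_{r/2}(\that)$. Together with~\eqref{eq:sandwich}, this gives
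\[
\|\nabla\Loss(\theta)\|_2^2\ge4\tau_1\min\{\Delta(\theta),D\}\qquad\text{for all }\theta\in\R^p.
\]
Put $\lambda=1/(2\eta\sigma^2)$. For every $s\in[0,D]$, inequality~\eqref{eq:descent} now yields
\begin{equation}
\label{eq:drift}
\Delta_{k+1}-\frac{\|Z_k\|_2^2}{4\lambda}\le\Delta_k-(1-\kappa)\min\{\Delta_k,s\}\le\max\{\Delta_k,s\}-(1-\kappa)s.
\end{equation}

Define $u_k=\lambda^{-1}\log\E e^{\lambda\Delta_k}\ge0$, so that $u_0=\Delta_0$, and take $s=\min\{u_k,D\}$. Then
\[
\E e^{\lambda\max\{\Delta_k,s\}}\le e^{\lambda u_k}+e^{\lambda s}\le2e^{\lambda u_k}.
\]
Also, $Z_k$ is independent of $\Delta_k$, and $\E e^{\|Z_k\|_2^2/4}=2^{p/2}$. Exponentiating~\eqref{eq:drift}, taking expectations, and using $(p+2)\log2\le3p$, we obtain
\[
u_{k+1}\le u_k-(1-\kappa)\big(\min\{u_k,D\}-b\big),\qquad\text{where }\;
b=\frac{3p\sigma^2}{2\tau_1}\le\frac{3\eps_*^2}{4\tau_1}\le\frac{3D}{4}.
\]

While $u_k>D$, each step lowers it by at least $(1-\kappa)D/4=\eta\tau_1^2r^2/8$. Once $u_k\le D$, we have $u_{k+1}\le\kappa u_k+(1-\kappa)b\le D$. Note that $K\ge K_0$, because $\eps_*\le\tau_1r/2\le B/2$ forces $\mu n>1$. Hence $u_{K_0}\le D$, and
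\[
u_K\le\kappa^{K-K_0}D+b\le\frac{B^2}{4\tau_1(\mu n)^2}+b\le\frac{2p\sigma^2}{\tau_1}.
\]
By Markov's inequality and $\lambda^{-1}\le\sigma^2/\tau_1$, with probability at least $1-\xi$,
\[
\Delta_K\le u_K+\lambda^{-1}\log(1/\xi)\le\eps_*^2/\tau_1\le D.
\]
On this event, \eqref{eq:sandwich} applies to $\theta^{(K)}$ and gives $\|\theta^{(K)}-\that\|_2\le\eps_*/\tau_1$. \qed

\section{Proof for noisy Newton's method}
\label{app:newton}

We deduce Theorem~\ref{thm:newton} from two deterministic lemmas, proved afterwards. Lemma~\ref{lem:start} locates the starting value, and Lemma~\ref{lem:newton} gives the convergence.

\subsection{Main argument}

(i) Changing one observation moves the gradient by at most $2B/n$. It moves the Hessian by at most $2\bar B/n$ in Frobenius norm, and so moves the vector of its upper-triangular entries by at most that amount. By (P1), each of the $2K$ releases is $(\mu/\sqrt{2K})$-GDP given the preceding ones. Now apply (P2) and (P3).

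\medskip\noindent
(ii) Let $\nu=(B+\bar BR)\delta$. By Lemmas~\ref{lem:vector} and~\ref{lem:matrix} with $t=\log(5K/\xi)$, with probability at least $1-\xi$ we have $\|N_k\|_2+R\|E_k\|_2\le\nu$ for all $k<K$. We show that on this event
\begin{equation}
\label{eq:newtonbound}
\|\theta^{(K)}-\that\|_2\le\max\big\{2^{1-2^K}R,\;2\nu/\tau\big\}.
\end{equation}
This suffices: $2^{-2^K}\le1/(\mu n)\le\delta$, and $\tau\le\bar B$ because $\nabla^2\Loss\preceq\bar BI$, so the second term is the larger.

In case (a), we have $\nabla^2\Loss\succeq2\tau I$ on $\Ball_R(\that)\subseteq\Ball_r(\theta_0)$, as well as $LR\le\tau/2$ and $\|\nabla\Loss(\theta^{(0)})\|_2\le2\tau R$. Lemma~\ref{lem:start} gives $\theta^{(0)}\in\Ball_R(\that)$, and Lemma~\ref{lem:newton} gives~\eqref{eq:newtonbound}.

In case (b), let $S=\sqrt m\,H_0^{-1/2}$ and $f(y)=\Loss(\theta^{(0)}+Sy)$, with minimizer $y^*=S^{-1}(\that-\theta^{(0)})$. Since $\|S\|_2=1$, the function $f$ is again $(\gamma,2)$-self-concordant. Moreover,
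\[
\nabla^2f(0)=mI,\qquad\|\nabla f(0)\|_2\le\frac{m}{16\gamma}\le2\tau R.
\]
For a unit vector $u$, the function $\phi(t)=u^\top\nabla^2f(ty)u$ satisfies $\phi(0)=m$ and $|\phi'|\le\gamma\|y\|_2\,\phi$. Hence $me^{-\gamma\|y\|_2}\le\phi(1)\le me^{\gamma\|y\|_2}$. As $e^{2\gamma R}=e^{1/4}<4/3$, we get
\[
2\tau I=\tfrac34mI\preceq\nabla^2f\preceq\tfrac43mI\qquad\text{on }\Ball_{2R}(0).
\]
By self-concordance, $\nabla^2f$ is then Lipschitz on this ball with constant $L=4\gamma m/3$, and $LR=m/6\le\tau/2$. Lemma~\ref{lem:start} gives $\|y^*\|_2\le R$, so $0\in\Ball_R(y^*)\subseteq\Ball_{2R}(0)$.

The points $y_k=S^{-1}(\theta^{(k)}-\theta^{(0)})$ start at $0$ and follow the iteration~\eqref{eq:newton} for $f$, with perturbations $SN_k$ and $SE_kS$. These are no larger in norm than $N_k$ and $E_k$, so Lemma~\ref{lem:newton} applies. Since $\|\theta^{(K)}-\that\|_2\le\|y_K-y^*\|_2$, we obtain~\eqref{eq:newtonbound}. \qed

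\subsection{Supporting lemmas}

Here $f$ is a convex $C^2$ function on $\R^p$, and $\tau,R>0$.

\begin{lemma}
\label{lem:start}
If $\nabla^2f\succeq2\tau I$ on $\Ball_R(y)$ and $\|\nabla f(y')-\nabla f(y)\|_2\le2\tau R$, then $\|y'-y\|_2\le R$.
\end{lemma}

\begin{proof}
Suppose instead that $y'=y+\ell v$ with $\|v\|_2=1$ and $\ell>R$. Then
\[
\langle\nabla f(y')-\nabla f(y),v\rangle=\int_0^\ell v^\top\nabla^2f(y+tv)v\,dt>2\tau R,
\]
because the integrand is continuous, nonnegative, and at least $2\tau$ on $[0,R]$. This contradicts the hypothesis.
\end{proof}

\begin{lemma}
\label{lem:newton}
Let $\nabla f(y^*)=0$. Suppose that on $\Ball_R(y^*)$ the Hessian is $L$-Lipschitz and satisfies $\nabla^2f\succeq2\tau I$, where $LR\le\tau/2$. Let $y_0\in\Ball_R(y^*)$ and, for $k<K$,
\[
y_{k+1}=y_k-\big(\nabla^2f(y_k)+E_k\big)^{-1}\big(\nabla f(y_k)+N_k\big),
\]
where $E_k$ is symmetric and $\|N_k\|_2+R\|E_k\|_2\le\nu\le\tau R/2$. Then $\|y_k-y^*\|_2\le\max\{2^{1-2^k}R,\,2\nu/\tau\}$ for all $k\le K$.
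\end{lemma}

\begin{proof}
Write $w_k=y_k-y^*$, $e_k=\|w_k\|_2/R$, and $s=\nu/(\tau R)\le1/2$. Suppose that $e_k\le1$. Then $\nabla^2f(y_k)+E_k\succeq\tau I$, and
\[
\big(\nabla^2f(y_k)+E_k\big)w_{k+1}=\int_0^1\big(\nabla^2f(y_k)-\nabla^2f(y^*+tw_k)\big)w_k\,dt+E_kw_k-N_k.
\]
Hence $\tau\|w_{k+1}\|_2\le\frac L2\|w_k\|_2^2+\nu$, which gives $e_{k+1}\le e_k^2/4+s\le\max\{e_k^2/2,\,2s\}$. Since $e_0\le1$, induction yields $e_k\le\max\{2^{1-2^k},2s\}\le1$ for all $k\le K$.
\end{proof}

\end{document}
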